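\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Deep Z\lowercase{e}NN\lowercase{s} reach the Bayes risk from every starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

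\begin{abstract}
Infinitely wide networks in the kernel regime can be trained to optimality, but their features are frozen. In the limits that learn features, the general convergence theorems for noiseless training assume that training converges. We prove a theorem without this assumption for the deep Zeta Neural Networks (ZeNNs) of Carvalho, Costa, Mour\~ao and Oliveira, in which the $j$-th neuron of each layer carries the weight $j^{-\alpha}$. At every depth there is an explicit interval of exponents $\alpha$ for which, almost surely, plain gradient flow on all layers reaches the Bayes risk. This holds simultaneously for all smooth convex losses, all data distributions with inputs in the unit ball, and all starting points in parameter space. It extends to every $\alpha>1/2$ if the learning rate of the hidden layers decays as a suitable non-integrable power of time. On finite samples the square loss decays exponentially and the parameters converge. With frequency factors in the first layer, arbitrary bounded labels are fitted in time polynomial in the sample size and the inverse separation of the inputs. The mechanism is that the features of a ZeNN cannot collapse: one fixed linear read-out approximates a given target for all hidden weights in an arbitrarily large ball.
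\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A theory of wide networks should provide a limit in which features are learned and training provably succeeds. These requirements pull against each other. Convergence proofs need the features to stay rich, and the usual way to ensure this is to keep them from moving.

Zeta Neural Networks were introduced in~\cite{CCMO} to obtain a limit that is still a parametric network, with a tangent kernel that depends on its parameters. That paper bounds the training loss in terms of the time integral of the smallest eigenvalue of this kernel. It gives no positive lower bound for the eigenvalue, so it does not show that training succeeds. Its study of depth and of high frequencies is experimental. Here we prove that deep ZeNNs meet both requirements.

\subsection{The training of infinitely wide networks}

There are two main theories for multi-layer perceptrons (MLPs).

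\emph{In the kernel limit, training converges and features do not move.} The network is governed by its linearization~\cite{Jacot}. This gives convergence of the training loss~\cite{Du} and bounds on the risk~\cite{Zhou} at every depth.

\emph{In the feature learning limits, convergence is a hypothesis.} For shallow mean field networks, Chizat and Bach~\cite{CB} proved that if gradient flow converges, then its limit is optimal. The extensions in~\cite{Woj,PPP} are also conditional, as is the multilayer theory of~\cite{NP}. For deep networks in the maximal update parametrization~\cite{YH}, Chen, Yang, Zhao and Gu~\cite{CYZG} proved that the features of a finite sample are linearly independent at every finite time. They deduce optimality if the weights stop moving.

The difficulty is that the features may degenerate as $t\to\infty$. In a deep network a collapse in any one layer deprives all later layers of information about the input.

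\subsection{Deep ZeNNs}

Inputs lie in the closed unit ball $X\subset\R^d$. Fix a depth $L\ge1$, an exponent $\alpha>1/2$, and non-learnable weights with
\begin{equation}\label{eq:lambda}
\Lambda^{-1}j^{-\alpha}\le\lambda_j\le\Lambda j^{-\alpha}\qquad(j\ge1)
\end{equation}
for some $\Lambda\ge1$. The activation $\sigma$ is smooth, each of its derivatives of order at least one is bounded, and it is of one of two types:
\begin{itemize}
\item[(B)] $\sigma$ is bounded and not constant, such as sine, tanh or the sigmoid;
\item[(R)] $\sigma$ is not affine and $\sigma(s)-\sigma(-s)=s$, such as softplus, GELU or SiLU.
\end{itemize}
Sequences are indexed from $0$, and coordinate $0$ carries the biases. A \emph{Gaussian sequence} is a sequence of independent $\mathcal N(0,1)$ variables. The initial weights $W^k_j$, for $1\le k\le L$ and $j\ge1$, are independent Gaussian sequences. Training adds to them an element of the Hilbert space
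\[
\Uc=\Big\{U=(U^k_j):\ U^k_j\in\ell^2,\ \ \|U\|^2=\sum_{k,j}\|U^k_j\|^2<\infty\Big\}.
\]

\begin{definition}\label{def}
The deep ZeNN with parameters $\theta=(U,a)\in\Uc\times\ell^2$ is $f_\theta(x)=\ip{a}{h^L(U,x)}$, where $h^0=(1,x,0,0,\dots)$ and
\begin{equation}\label{eq:net}
h^k_0=1,\qquad h^k_j=\lambda_j\,\sigma(z^k_j),\qquad z^k_j=\ip{W^k_j+U^k_j}{h^{k-1}}\qquad(j\ge1).
\end{equation}
For a Gaussian sequence $G$, the symbol $\ip Gh$ means $\lim_{n}\sum_{j<2^n}G_jh_j$. The network of \emph{width $N$} is obtained by setting $\lambda_j=0$ for $j>N$. The width is infinite unless stated otherwise.
\end{definition}

For $\lambda_j=j^{-\alpha}$ these are the layers with a convergence factor and no frequency factor, proposed in~\cite[Section 3.5]{CCMO} for deep and wide networks. Frequency factors are added in Section~\ref{sec:freq}. Our results are governed by the exponent
\begin{equation}\label{eq:kappa}
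\kappa=(2\alpha)^L-1\ \text{ in case (B)},\qquad
\kappa=\sum_{k=1}^L\big((2\alpha)^k-1\big)\ \text{ in case (R)}.
\end{equation}
At every depth, $\kappa\to0$ as $\alpha\downarrow1/2$.

\subsection{Contributions}

If $\kappa\le1$, then plain gradient flow \emph{reaches the Bayes risk} on every task and from every starting point (Theorem~\ref{thm:bayes}). To our knowledge this is the first unconditional theorem of this kind for a deep fully connected network whose infinite width limit learns features. We also prove \emph{exponential convergence} on finite samples (Theorem~\ref{thm:finite}), \emph{consistency of stochastic gradient descent} (Theorem~\ref{thm:sgd}), and a polynomial time bound for \emph{learning high frequencies} (Theorem~\ref{thm:freq}). All of these rest on one structural result, Theorem~\ref{thm:readout}.

The results have limits. When $\kappa>1$ we need a decaying learning rate in the hidden layers, and we do not know whether this is necessary. ReLU is excluded because it is not smooth. Features do move (Proposition~\ref{prop:features}), but our rates do not show an advantage over the best kernel method.

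\subsection{Related results}

Unequal neuron weights were used for pruning in~\cite{WCO}. The closest convergence theorem is due to Caron, Ayed, Jung, Lee, Lee and Yang~\cite{Caron}. They treat one hidden layer, a finite sample and frozen output weights. Their squared neuron weights mix a summable sequence with the uniform kernel scaling $1/N$. The uniform part must have positive mass, and it supplies a nearly constant kernel. The idea that barely moving neurons can secure convergence while others learn features is theirs. A ZeNN has no uniform part, and the neurons that have barely moved may carry a vanishing share of the kernel. From the second layer on, even a neuron with unchanged weights receives a changing input.

Chen, Vanden-Eijnden and Bruna~\cite{CVB} prove convergence with feature learning on finite samples, either for shallow networks with linearly independent inputs or with only the second-to-last layer trained. Local rates for shallow mean field networks appear in~\cite{CCCF}, and noisy training is treated in~\cite{MMN}.

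We borrow several tools. Treating the output layer as an online convex learner follows Daniely~\cite{Daniely}, who works near initialization. Sublinear growth of the squared parameter norm is used in~\cite{Woj}. Trapping a trajectory through a bound on its length is a standard argument~\cite{OS}. Our first layer read-out is a random feature approximation~\cite{RR}. Our passage from one layer to the next adapts the recovery of a signal from corrupted nonlinear Gaussian measurements, with errors controlled by Gaussian width, from Plan and Vershynin~\cite{PV}.

\section{Main theoretical results: training deep ZeNNs}\label{sec:main}

All proofs are in the appendices. A \emph{task} consists of a probability measure $\rho$ on $X\times\mathcal Y$ and a measurable loss $\varphi:\R\times\mathcal Y\to[0,\infty)$. We require $\varphi(s,y)$ to be $C^2$ in $s$, with $0\le\partial_s^2\varphi\le1$ and $\int\varphi(0,y)\,d\rho<\infty$. The square loss $\frac12(s-y)^2$ and the logistic loss are examples. Put
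\[
\Rc(g)=\int\varphi(g(x),y)\,d\rho,\qquad \Rc^*=\inf_{g\text{ measurable}}\Rc(g),\qquad \Lc(\theta)=\Rc(f_\theta).
\]
The number $\Rc^*$ is the Bayes risk. For a fixed $\gamma\in[0,1)$ we train by
\begin{equation}\label{eq:flow}
\dot a=-\nabla_a\Lc,\qquad \dot U=-(1+t)^{-\gamma}\,\nabla_U\Lc .
\end{equation}
The main case is $\gamma=0$, which is plain gradient flow. We first check that the model is well defined and is the limit of finite networks.

\begin{theorem}[Deep ZeNNs are smooth]\label{thm:smooth}
Assume only that $0\le\lambda_j\le\Lambda j^{-\alpha}$. Almost surely, $h^L:\Uc\times\R^d\to\ell^2$ is well defined and smooth, and \eqref{eq:flow} has a unique global solution for every task and starting point.

If weight sequences obeying this bound converge coordinatewise, then for a given task and starting point the solutions and their losses converge in probability, uniformly on bounded time intervals. In particular, this holds for the networks of width $N\to\infty$.
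\end{theorem}

Our main result is the following.

\begin{theorem}[Deep ZeNNs reach the Bayes risk]\label{thm:bayes}
Suppose that $(1-\gamma)\kappa\le1$. Almost surely, for every task and every $\theta(0)\in\Uc\times\ell^2$,
\[
\lim_{t\to\infty}\Lc(\theta(t))=\Rc^*.
\]
For a fixed task and starting point, the risk at time $t$ of the network of width $N$ tends to $\Rc^*$ in probability as $\min(N,t)\to\infty$.
\end{theorem}

\begin{remark}
For plain gradient flow in case (B), the condition is $\frac12<\alpha\le2^{1/L-1}$. This is $\frac12<\alpha\le1$ for one hidden layer. Any $\alpha>1/2$ is allowed if $\gamma$ is close enough to $1$. Hence, for all $\alpha>1/2$ and at every depth, every critical point of $\Lc$ is a global minimizer.
\end{remark}

\begin{remark}[Pre-training]
The exceptional null set depends on neither the task nor the starting point. So a ZeNN can be pre-trained on any finite sequence of tasks, for any finite time, and will still reach the Bayes risk on the next task.
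\end{remark}

On finite samples we obtain more, and the output weights can also have the standard initialization.

\begin{theorem}[Deep ZeNNs interpolate exponentially fast]\label{thm:finite}
Suppose that $(1-\gamma)\kappa\le1$. Almost surely, for the square loss on every finite sample with distinct inputs, and for every starting point, $\Lc(\theta(t))$ tends to zero exponentially fast and $\theta(t)$ converges in $\Uc\times\ell^2$. The same is true for $f_\theta=\ip{G+a}{h^L}$, where $G$ is an independent Gaussian sequence.
\end{theorem}

Next we give a rate for general tasks. Let $\Gc$ be the class of functions
\[
x\mapsto\E\big[\chi(G_0,\dots,G_d)\,\sigma(\ip{G}{h^0(x)})\big],
\]
where $\chi$ is bounded and measurable and $G$ is a Gaussian sequence. It is dense in $C(X)$, as recalled in Appendix~\ref{app:readout}.

\begin{proposition}\label{prop:rate}
Let $\gamma=0$, $\kappa<1$ and $\theta(0)=0$. Assume (R) or $L=1$. For every task and every $g\in\Gc$ there is a constant $C$ such that
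\[
\E\Lc(\theta(t))\le\Rc(g)+C\,t^{-(1-\kappa)/(1+2\kappa)}\qquad(t\ge1).
\]
\end{proposition}

The method also applies in discrete time, with samples in place of the exact risk. In case (B), put $B^2=1+\|\sigma\|_\infty^2\sum_j\lambda_j^2$. Take steps $0<\eta_i\le1/(2B^2)$ with $\eta_i\to0$ and $S_n=\sum_{i<n}\eta_i\to\infty$. Start at $\theta_0=0$. At step $i$, draw a fresh sample $(x_i,y_i)\sim\rho$ and update $a$ by an ordinary stochastic gradient step of size $\eta_i$. Update $U$ by any measurable rule that uses no future samples and moves $U$ by at most $\eta_i$. A stochastic gradient step with the gradient clipped to norm one is such a rule.

\begin{theorem}[Stochastic gradient descent is universally consistent]\label{thm:sgd}
Assume (B) and $\kappa<1/2$. For every task, $S_n^{-1}\sum_{i<n}\eta_i\,\E\Lc(\theta_i)\to\Rc^*$.
\end{theorem}

Finally, these networks are not in a fixed kernel regime. Write $K_\theta(x,x')=\ip{\nabla_\theta f_\theta(x)}{\nabla_\theta f_\theta(x')}$ for the tangent kernel, called the ZeNTK in~\cite{CCMO}.

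\begin{proposition}[Deep ZeNNs learn features]\label{prop:features}
Let $\gamma=0$.
\begin{itemize}
\item[(a)] Fix $x\in X$ and train from $\theta(0)=0$ with the square loss on the single example $(x,y)$. Almost surely, for all sufficiently small $y\ne0$, the limit $\theta(\infty)$ satisfies $K_{\theta(\infty)}(x,x)>K_{\theta(0)}(x,x)$.
\item[(b)] Let $\vartheta(t)$ be any gradient flow trajectory, on any task, of an ordinary MLP with activation $\sigma$ and $L$ hidden layers of width $m$. Take $\lambda_j=1$ for $j\le m$ and $\lambda_j=\eps j^{-\alpha}$ for $j>m$. Start the entries of $(W+U,a)$ that belong to this MLP at $\vartheta(0)$, and all other entries of $(U,a)$ at zero. As $\eps\to0$, the former entries converge to $\vartheta(t)$ in probability, uniformly on bounded time intervals.
\end{itemize}
\end{proposition}

By (b), any feature learning that a finite MLP performs in finite time is reproduced, to any accuracy, by a network to which Theorem~\ref{thm:bayes} applies.

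\section{Deep ZeNNs cannot forget their input}\label{sec:readout}

The next theorem is a universal approximation theorem in which the output weights are chosen first and an adversary then changes all the hidden layers. We write $[Z]_p=(\E\|Z\|^p)^{1/p}$ for a random number or vector $Z$.

\begin{theorem}[One read-out serves a whole ball]\label{thm:readout}
Let $g\in C(X)$ and $\eps>0$. There is a constant $C$ such that, for all $1\le R\le Q$, there is a finitely supported vector $v\in\ell^2$, a measurable function of $W$, with
\[
[v]_2\le CQ^\kappa,\qquad
\Big[\sup_{\|U\|\le R,\ x\in X}\big|\ip{v}{h^L(U,x)}-g(x)\big|\Big]_2\le\eps+C\frac RQ .
\]
If $g\in\Gc$, and either (R) holds or $L=1$, one may take $\eps=0$.
\end{theorem}

\begin{corollary}\label{cor:as}
Almost surely the following holds. For all $g_1,\dots,g_n\in C(X)$ and $\eps>0$, there is $C<\infty$ such that, for arbitrarily large $R$, there are $v_1,\dots,v_n\in\ell^2$ with
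\[
\|v_i\|\le CR^\kappa,\qquad \sup_{\|U\|\le R,\ x\in X}\big|\ip{v_i}{h^L(U,x)}-g_i(x)\big|\le\eps .
\]
\end{corollary}

Here is the idea. A perturbation of norm $R$ can substantially change about $R^2$ neurons of the first layer. An average over $J\gg R^2$ neurons therefore survives, and a suitable average represents $g$. Suppose now that $\ip vh\approx g$ in some layer. For a row $G$ of the next layer, Gaussian integration by parts gives
\[
\E\big[\ip Gv\,\sigma(\ip Gh)\big]=\ip vh\;\E\big[\sigma'(\ip Gh)\big].
\]
So the next layer can recover $\ip vh$ by another average, whatever has happened to the other directions of $h$. The last factor is made nearly constant by selecting suitable rows. Each layer needs a larger block of neurons than the one before, and this produces the exponent $\kappa$.

Convergence then follows from a comparison of two times. The output layer solves a convex problem, and needs time of order $\|v\|^2\approx R^{2\kappa}$ to do as well as $v$. Under plain gradient flow, the hidden layers need time much larger than $R^2$ to leave the ball of radius $R$. If $\kappa\le1$, the first time is the shorter.

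\begin{remark}[Depth must enter the exponent]
Fix $x\ne x'$ and $J\ge1$. Layer by layer, let $e$ be the unit vector along $h^{k-1}(U,x)-h^{k-1}(U,x')$, or zero if this difference vanishes. Set $U^k_j=-\ip{W^k_j}{e}e$ for $j\le J$, and $U^k_j=0$ otherwise. The first $J$ neurons of every layer then agree on $x$ and $x'$, so
\[
\E\|U\|^2\le LJ,\qquad \E\|h^L(U,x)-h^L(U,x')\|^2\le CJ^{-L(2\alpha-1)}.
\]
Taking $J$ to be a small multiple of $R^2$ shows that $\kappa$ in Theorem~\ref{thm:readout} cannot be replaced by an exponent below $L(2\alpha-1)$. Thus $\kappa$ is optimal for $L=1$. In case (B) it is optimal to first order in $2\alpha-1$ at every depth.
\end{remark}

\section{ZeNNs learn high frequencies: a theorem}\label{sec:freq}

Take $\sigma=\sin$ and replace the first pre-activation in \eqref{eq:net} by
\begin{equation}\label{eq:freq}
z^1_j=\zeta_j(x)+\ip{U^1_j}{h^0},\qquad \zeta_j(x)=W^1_{j0}+j\,(W^1_{j1},\dots,W^1_{jd})\cdot x .
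\end{equation}
This is the radZeNN layer of~\cite{CCMO}, except that the trained variables are the frequencies themselves. Equivalently, the input weights of its $j$-th neuron have learning rate $j^{-2}$.

\begin{theorem}[ZeNNs fit all frequencies in polynomial time]\label{thm:freq}
Let $\gamma=0$, $\kappa<1$ and $\theta(0)=0$. There is $C=C(d,L,\alpha,\Lambda)$ with the following property. Let $x_1,\dots,x_n\in X$ have pairwise distances at least $\Delta>0$, let $0<\delta<1$, and put
\[
Q=\max\big\{\Delta^{-1},\ (Cn^2/\delta)^{1/(1-\kappa)}\big\}.
\]
For every finite width $N\ge CQ^4$, with probability at least $1-\delta$, and for all labels $y_i\in[-1,1]$, the square loss satisfies
\[
\Lc(\theta(t))\le\exp\Big(-\frac{\delta\,t}{Cn^2Q^{2\kappa}}\Big)\qquad(t\ge0).
\]
\end{theorem}

\begin{remark}[Comparison with MLPs]
The labels may oscillate at the resolution of the sample, and no frequency scale is tuned to the data. For $n$ equally spaced points of $[-1,1]$ the learning time is polynomial in $n$. In contrast, a fixed analytic kernel on this interval, such as the limiting tangent kernel of a sine MLP, is uniformly within $Ce^{-cn}$ of a polynomial of degree $n-2$ in its first variable. Its Gram matrix therefore has an exponentially small eigenvalue, and the corresponding labels take exponential time to fit.
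\end{remark}

\begin{thebibliography}{99}
\bibitem{Caron} F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee, H. Yang, \emph{Over-parameterised shallow neural networks with asymmetrical node scaling: global convergence guarantees and feature learning}, Trans. Mach. Learn. Res. (2025), arXiv:2302.01002.
\bibitem{CCMO} L. Carvalho, J. L. Costa, J. Mour\~ao, G. Oliveira, \emph{A ZeNN architecture to avoid the Gaussian trap}, arXiv:2505.20553.
\bibitem{CVB} Z. Chen, E. Vanden-Eijnden, J. Bruna, \emph{On feature learning in neural networks with global convergence guarantees}, arXiv:2204.10782.
\bibitem{CYZG} Z. Chen, G. Yang, Q. Zhao, Q. Gu, \emph{Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization}, ICML 2025, arXiv:2503.09565.
\bibitem{CB} L. Chizat, F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS 2018.
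\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real, \emph{Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies}, arXiv:2603.01977.
\bibitem{Daniely} A. Daniely, \emph{SGD learns the conjugate kernel class of the network}, NeurIPS 2017.
\bibitem{Du} S. Du, J. Lee, H. Li, L. Wang, X. Zhai, \emph{Gradient descent finds global minima of deep neural networks}, ICML 2019.
\bibitem{Jacot} A. Jacot, F. Gabriel, C. Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS 2018.
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Leshno} M. Leshno, V. Lin, A. Pinkus, S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks 6 (1993).
\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA 115 (2018).
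\bibitem{NP} P.-M. Nguyen, H. T. Pham, \emph{A rigorous framework for the mean field limit of multilayer neural networks}, Math. Stat. Learn. 6 (2023).
\bibitem{OS} S. Oymak, M. Soltanolkotabi, \emph{Overparameterized nonlinear learning: gradient descent takes the shortest path?}, ICML 2019.
\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e, \emph{On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities}, arXiv:2605.10775.
\bibitem{PV} Y. Plan, R. Vershynin, \emph{Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach}, IEEE Trans. Inform. Theory 59 (2013).
\bibitem{RR} A. Rahimi, B. Recht, \emph{Uniform approximation of functions with random bases}, Allerton Conference, 2008.
\bibitem{Woj} S. Wojtowytsch, \emph{On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime}, arXiv:2005.13530.
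\bibitem{WCO} P. Wolinski, G. Charpiat, Y. Ollivier, \emph{Asymmetrical scaling layers for stable network pruning}, preprint, 2020.
\bibitem{YH} G. Yang, E. Hu, \emph{Tensor programs IV: feature learning in infinite-width neural networks}, ICML 2021.
\bibitem{Zhou} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying, \emph{Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent}, arXiv:2606.06772.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

All suprema below are of continuous functions on separable sets, so they are measurable. Moment orders $p$ are at least $2$.

\subsection{A uniform estimate for one layer}

Let $H\subset\ell^2$ be a bounded set whose elements satisfy $h_0=1$. Suppose that, for a Gaussian sequence $G$, the limit defining $\ip Gh$ is almost surely uniform on $H$, and that the \emph{Gaussian width}
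\[
w(H)=\E\sup_{h\in H}|\ip Gh|
\]
is finite. Since $\E|\ip Gh|=\sqrt{2/\pi}\,\|h\|$, and all moments of the norm of a Gaussian vector are equivalent~\cite[Corollary 3.2]{LT},
\begin{equation}\label{eq:width}
1\le\sup_H\|h\|\le2w(H),\qquad \Big[\sup_H|\ip Gh|\Big]_p\le C_p\,w(H).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $P$ be the orthogonal projection onto a space of finitely supported sequences of dimension at most $q$. Let $(\xi_j,G_j)$ be finitely many independent pairs, where $\xi_j$ is real, $G_j$ is a Gaussian sequence, and $(\xi_j,PG_j)$ is independent of $G_j-PG_j$. Then, for $r\ge0$,
\[
\Big[\sup_{h\in H,\ \|u\|\le r}\Big|\sum_j\Big(\xi_j\sigma(\ip{G_j}h+u_j)-\E\big[\xi_j\sigma(\ip{G_j}h)\big]\Big)\Big|\Big]_p
\le C\,(w(H)+r)\Big(\sum_j[\xi_j]_{2p}^2\Big)^{1/2},
\]
where $C$ depends only on $p$, $q$ and $\sigma$.
\end{lemma}

\begin{proof}
Put $A=(\sum_j[\xi_j]_{2p}^2)^{1/2}$. The vector $\xi=(\xi_j)$ satisfies $[\xi]_p\le A$. By Cauchy--Schwarz, replacing $u$ by $0$ changes the sum by at most $\|\sigma'\|_\infty\|\xi\|r$. So we may take $u=0$.

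Let $\epsilon_j$ be independent random signs. By symmetrization, the left side is at most
\[
2\Big[\sup_H\Big|\sum_j\epsilon_j\xi_j\sigma(\ip{G_j}h)\Big|\Big]_p .
\]
By Khintchine's inequality, subtracting $\sigma(0)$ from $\sigma$ costs at most $CA$. The contraction principle~\cite[Theorem 4.12]{LT} states that, for bounded $T$ and $1$-Lipschitz functions $\phi_j$ vanishing at zero,
\[
\Big[\sup_{t\in T}\Big|\sum_j\epsilon_j\phi_j(t_j)\Big|\Big]_p\le2\Big[\sup_{t\in T}\Big|\sum_j\epsilon_jt_j\Big|\Big]_p.
\]
Apply it conditionally on the pairs, with $\phi_j(s)=\xi_j(\sigma(s/\xi_j)-\sigma(0))/\|\sigma'\|_\infty$, omitting indices with $\xi_j=0$. It remains to bound
\[
\Big[\sup_H\Big|\Big\langle\sum_j\epsilon_j\xi_jPG_j,\,h\Big\rangle\Big|\Big]_p
+\Big[\sup_H\Big|\Big\langle\sum_j\epsilon_j\xi_j(G_j-PG_j),\,h\Big\rangle\Big|\Big]_p .
\]
The first term is at most $CA\sup_H\|h\|$, by the Khintchine and H\"older inequalities in the range of $P$. In the second term, conditionally on $(\epsilon,\xi)$, the sum has the law of $\|\xi\|(G-PG)$. Since $PG$ is centered and independent of $G-PG$, Jensen's inequality bounds this term by $A[\sup_H|\ip Gh|]_p$. Now use \eqref{eq:width}.
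\end{proof}

\subsection{Smoothness}

For a map $F$ on $\Uc\times\R^d$, let $\|F\|_{m,R}$ be the supremum of the norms of its derivatives of orders $0,\dots,m$ over $\{\|U\|\le R,\ |x|\le R\}$. Call a family of random maps \emph{regular} if its members are almost surely smooth and $[\|F\|_{m,R}]_p$ is bounded over the family, for all $m,R,p$.

We prove by induction on $k$ that $h^k$ and $\ip G{h^k}$ are regular, uniformly in the weight sequence, where $G$ is an independent Gaussian sequence. We prove at the same time that the limit defining $\ip G{h^k}$ holds almost surely in every norm $\|\cdot\|_{m,R}$. For $k=0$ this is clear.

Assume the claim for $k-1$. Then $z^k_j$ is regular uniformly in $j$, and so is $\sigma(z^k_j)$ by the chain rule. We have
\[
\|h^k\|_{m,R}^2\le1+\sum_j\lambda_j^2\,\|\sigma(z^k_j)\|_{m,R}^2,
\]
and the analogous bound holds for the tails of $h^k$. Since $\sum j^{-2\alpha}<\infty$, the map $h^k$ is regular.

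Next consider the blocks $F_n=\sum_{2^n\le j<2^{n+1}}G_jh^k_j$. Let $D\subset\Uc\times\R^d$ be a bounded set on which $\|U\|\le R$, and put
\begin{equation}\label{eq:M}
H_{k-1}=h^{k-1}(D),\qquad M_k=w(H_{k-1})+R\sup_{H_{k-1}}\|h\|.
\end{equation}
The variable $M_k$ depends only on the earlier layers, and has all moments by the induction hypothesis. Condition on those layers. Apply Lemma~\ref{lem:layer} to the rows $W^k_j$, with $P=0$, $\xi_j=\lambda_jG_j$ and $u_j=\ip{U^k_j}{h^{k-1}}$. The expectations in the lemma vanish, so
\begin{equation}\label{eq:block}
\Big[\sup_D|F_n|\Big]_p\le C\,2^{n(1/2-\alpha)}[M_k]_p .
\end{equation}
For every $m$, the triangle inequality gives the cruder bound $[\|F_n\|_{m,R}]_p\le C2^{n(1-\alpha)}$.

The Landau--Kolmogorov inequality on line segments, followed by polarization, gives
\[
\|F\|_{i,R}\le C\,\|F\|_{0,R+1}^{1-i/m}\,\|F\|_{m,R+1}^{i/m}\qquad(i<m).
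\]
By H\"older's inequality, $[\|F_n\|_{i,R}]_p\le C2^{n(1/2-\alpha+i/(2m))}$. For large $m$ this is summable in $n$. The induction is complete.

Suppose now that the weight sequences converge coordinatewise. We claim that $h^k$ and $\ip G{h^k}$ converge in every norm $[\|\cdot\|_{m,R}]_p$. If this holds for $k-1$, then each coordinate $h^k_j$ converges. The tail bounds above are uniform in the weight sequence, so it holds for $k$.

\subsection{The flow}

A nonnegative function with second derivative at most one satisfies
\begin{equation}\label{eq:selfbound}
|\partial_s\varphi|^2\le2\varphi,\qquad\text{and hence}\qquad \big|\sqrt{\varphi(s,y)}-\sqrt{\varphi(s',y)}\big|\le|s-s'|.
\end{equation}
In particular $|\partial_s\varphi(s,y)|\le\sqrt{2\varphi(0,y)}+|s|$. Therefore $\nabla\Lc=\int\partial_s\varphi(f_\theta,y)\nabla_\theta f_\theta\,d\rho$ exists and is Lipschitz on bounded sets. This holds for every task on one event of probability one.

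Write $\Lc_t=\Lc(\theta(t))$. Along \eqref{eq:flow} we have $-\dot\Lc_t=\|\dot a\|^2+(1+t)^\gamma\|\dot U\|^2$. By Cauchy--Schwarz, for $s<t$,
\begin{equation}\label{eq:energy}
\Big(\int_s^t\|\dot U\|\Big)^2\le\frac{(t-s)^{1-\gamma}}{1-\gamma}\,(\Lc_s-\Lc_t),\qquad
\Big(\int_s^t\|\dot a\|\Big)^2\le(t-s)(\Lc_s-\Lc_t).
\end{equation}
Solutions are thus bounded on bounded intervals, so they are global. When the weight sequences converge, $\Lc$ and $\nabla\Lc$ converge in probability, uniformly on bounded sets. The last assertion of the theorem follows from \eqref{eq:energy} and Gr\"onwall's inequality. \qed

\section{Proof of Theorem~\ref{thm:readout} and Corollary~\ref{cor:as}}\label{app:readout}

Constants may depend on $g$, $\eps$, the moment order and the architecture. They do not depend on $R$ or $Q$. Let $D=\{\|U\|\le R\}\times X$ and use the notation \eqref{eq:M}. Put $p_k=1$ in case (B) and $p_k=k$ in case (R).

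\subsection*{Step 1: the size of the feature sets}
Clearly $M_1\le CR$. Summing \eqref{eq:block} over $n$ and adding the bias coordinate gives $[w(H_k)]_p\le C[M_k]_p$. In case (B), $\|h^k\|$ is bounded by a constant, so $M_{k+1}\le w(H_k)+CR$. In case (R), \eqref{eq:width} gives $M_{k+1}\le3R\,w(H_k)$. By induction,
\begin{equation}\label{eq:Mk}
[M_k]_p\le CR^{p_k}.
\end{equation}

\subsection*{Step 2: selecting rows}
Let $0<\beta\le1/2$. We construct an integer $K$ and a bounded function $\psi(G)$ of $G_0,\dots,G_K$ such that
\begin{equation}\label{eq:m}
m(h):=\E\big[\psi(G)\,\sigma'(\ip Gh)\big]\in[1-\beta,1+\beta]
\end{equation}
for every value $h$ that a hidden layer can take.

In case (R) we have $\sigma'(s)+\sigma'(-s)=1$, and $\ip Gh$ is symmetric. So $K=0$ and $\psi=2$ give $m=1$ exactly.

In case (B) we have $h_0=1$ and $|h_j|\le\|\sigma\|_\infty\lambda_j$. Choose $b$ with $\sigma'(b)\ne0$. For $s>0$ put
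\[
A=\{|G_0-b|\le s,\ |G_1|\le s,\dots,|G_K|\le s\},\qquad \psi=\frac{\mathbf 1_A}{\sigma'(b)\,\PP(A)}.
\]
Then
\[
|m(h)-1|\le\frac{\|\sigma''\|_\infty}{|\sigma'(b)|}\,\E\big[|\ip Gh-b|\ \big|\ A\big]
\le C_\sigma\Big(s+s\sum_{j\le K}\lambda_j+\Big(\sum_{j>K}\lambda_j^2\Big)^{1/2}\Big).
\]
Choose first $K$ large and then $s$ small.

If $v$ is finitely supported in $\{j>K\}$, then $\psi$ does not depend on the coordinates in the support of $v$. Gaussian integration by parts in these coordinates gives
\begin{equation}\label{eq:stein}
\E\big[\ip Gv\,\psi(G)\,\sigma(\ip Gh)\big]=m(h)\,\ip vh .
\end{equation}

\subsection*{Step 3: the construction}
Since $\sigma$ is continuous and not a polynomial, linear combinations of the functions $\sigma(\omega_0+\omega\cdot x)$ are dense in $C(X)$~\cite{Leshno}. Replacing each parameter $(\omega_0,\omega)$ by a Gaussian average over a small ball shows that $\Gc$ is dense as well. Choose $\tilde g\in\Gc$ with $\|g-\tilde g\|_\infty\le\eps/2$, and let $\chi$ represent it. Choose $\beta$ so that $((1+\beta)^{L-1}-1)\|\tilde g\|_\infty\le\eps/2$.

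Define
\[
e_0=0,\qquad e_k=e_{k-1}+(2\alpha-1)(e_{k-1}+p_k),\qquad J_k=K+\big\lceil Q^{2(e_{k-1}+p_k)}\big\rceil .
\]
By induction, $e_k=(2\alpha)^k-1$ in case (B), and $e_k=\sum_{i\le k}((2\alpha)^i-1)$ in case (R). Thus $e_L=\kappa$. For $J_k<j\le2J_k$ put
\begin{equation}\label{eq:v}
v^k_j=\frac{\xi^k_j}{J_k\lambda_j},\qquad
\xi^1_j=\chi(W^1_{j0},\dots,W^1_{jd}),\qquad
\xi^k_j=\ip{W^k_j}{v^{k-1}}\,\psi(W^k_j)\quad(k\ge2).
\end{equation}
All other coordinates of $v^k$ are zero. The vector $v^k$ depends only on the initial weights of the first $k$ layers.

With the convention $\|v^0\|=1$, conditionally on the earlier layers each $\xi^k_j$ has $L^p$ norm at most $C\|v^{k-1}\|$. By \eqref{eq:lambda}, $\|v^k\|^2\le CJ_k^{2\alpha-2}\sum_j(\xi^k_j)^2$. Hence $[v^k]_p\le CJ_k^{\alpha-1/2}[v^{k-1}]_p$, and by induction
\begin{equation}\label{eq:vnorm}
[v^k]_p\le CQ^{e_k}.
\end{equation}

\subsection*{Step 4: the error}
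On $D$, let
\[
Y_k=\ip{v^k}{h^k}=\frac1{J_k}\sum_{J_k<j\le2J_k}\xi^k_j\,\sigma\big(\ip{W^k_j}{h^{k-1}}+u_j\big),\qquad u_j=\ip{U^k_j}{h^{k-1}}.
\]
Here $\|u\|\le R\|h^{k-1}\|$. Define errors $E_k$ by
\begin{equation}\label{eq:rec}
Y_1=\tilde g+E_1,\qquad Y_k=m(h^{k-1})\,Y_{k-1}+E_k\quad(k\ge2).
\end{equation}
Condition on the layers before $k$ and apply Lemma~\ref{lem:layer} with $H=H_{k-1}$. For $k=1$, let $P$ project onto coordinates $0,\dots,d$. For $k\ge2$, let it project onto the span of coordinates $0,\dots,K$ and $v^{k-1}$, so that its rank is at most $K+2$. By the choice of $\chi$ and by \eqref{eq:stein}, the expectations in the lemma are exactly the main terms in \eqref{eq:rec}. Using \eqref{eq:Mk} and \eqref{eq:vnorm}, we obtain
\begin{equation}\label{eq:err}
\Big[\sup_D|E_k|\Big]_2\le CJ_k^{-1/2}\,[v^{k-1}]_4\,[M_k]_4\le C(R/Q)^{p_k}\le CR/Q .
\end{equation}
Iterating \eqref{eq:rec} gives
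\begin{equation}\label{eq:product}
\Big|Y_L-\tilde g\prod_{k=1}^{L-1}m(h^k)\Big|\le2^L\sum_{k=1}^L|E_k| .
\end{equation}
By \eqref{eq:m} and the choices of $\tilde g$ and $\beta$, the vector $v=v^L$ has the required properties. If $g\in\Gc$ we can take $\tilde g=g$. The product equals one in case (R) and when $L=1$, which gives the last assertion. \qed

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Since $C(X)$ is separable, it suffices to treat fixed $g_1,\dots,g_n$ and $\eps$. Let $\delta>0$. Apply the theorem with accuracy $\eps\delta/(4n)$ and $Q=AR$, where the constant $A$ is so large that each expected error is at most $\eps\delta/(2n)$. By Markov's inequality there is $C_\delta$ such that, for each integer $R\ge1$, the required vectors exist with constant $C_\delta$ on an event $\Omega_R$ of probability at least $1-\delta$. By Fatou's lemma, infinitely many $\Omega_R$ occur with probability at least $1-\delta$. Let $\delta\to0$.
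\end{proof}

\section{Training and feature learning}\label{app:training}

We begin with three facts.

\emph{The Bayes risk is the infimum over continuous functions.} Let $\Rc(g)<\infty$. By convexity, the loss of a truncation of $g$ to $[-M,M]$ is at most $\varphi(0,y)+\varphi(g(x),y)$. By dominated convergence we may therefore assume $|g|\le M$. Such a function is an almost everywhere limit of continuous functions with the same bound. Dominated convergence applies again, by \eqref{eq:selfbound}.

\emph{The output layer competes with every fixed read-out.} Since $\Lc$ is convex in $a$, for every $v\in\ell^2$ we have $\frac{d}{dt}\frac12\|a-v\|^2\le\Lc(U,v)-\Lc(U,a)$. Integrating, and using that $\Lc_t$ is nonincreasing,
\begin{equation}\label{eq:regret}
\Lc_T\le\sup_{t\le T}\Lc(U(t),v)+\frac{\|a(0)-v\|^2}{2T}.
\end{equation}

\emph{The hidden layers move slowly.} Suppose $(1-\gamma)\kappa\le1$. For every $M>0$,
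\begin{equation}\label{eq:confine}
\sup_{t\le MR^{2\kappa}}\|U(t)\|\le R\qquad\text{for all sufficiently large }R.
\end{equation}
Indeed, let $\Lc_\infty=\lim\Lc_t$. For $R\ge1$ and any $s$, \eqref{eq:energy} bounds the left side by
\[
\sup_{t\le s}\|U(t)\|+R\,\Big(\frac{M^{1-\gamma}(\Lc_s-\Lc_\infty)}{1-\gamma}\Big)^{1/2}.
\]
Choose $s$ so that the second term is at most $R/2$, and then take $R$ large.

\subsection{Proof of Theorem~\ref{thm:bayes}}

Work on the events of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:as}. They depend on neither the task nor the starting point. Fix $g\in C(X)$ and $\eps,M>0$. Take $R$ and $v$ from the corollary, with $R$ large, and put $T=MR^{2\kappa}$. By \eqref{eq:selfbound}, \eqref{eq:regret} and \eqref{eq:confine},
\[
\Lc_\infty\le\big(\sqrt{\Rc(g)}+\eps\big)^2+\frac{(\|a(0)\|+CR^\kappa)^2}{2MR^{2\kappa}} .
\]
Let $R\to\infty$, then $M\to\infty$, and then $\eps\to0$. Taking the infimum over $g$ gives $\Lc_\infty=\Rc^*$.

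For finite widths, given $\eps,\delta>0$, choose a deterministic $T$ with $\PP(\Lc_T>\Rc^*+\eps)<\delta$. By Theorem~\ref{thm:smooth}, for each large $N$ the risk at time $T$ is at most $\Rc^*+2\eps$ with probability at least $1-2\delta$. It does not increase afterwards. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $r_i=f_\theta(x_i)-y_i$. With or without the Gaussian output weights,
\[
\Lc=\frac{|r|^2}{2n},\qquad \nabla_a\Lc=\frac1n\sum_ir_i\,h^L(U,x_i).
\]
Appendix~\ref{app:smooth} shows that $\ip G{h^L}$ is regular, so the flow exists and satisfies \eqref{eq:energy} and \eqref{eq:confine} in both cases.

Apply Corollary~\ref{cor:as} with $\eps=1/(2n)$ to functions with $g_i(x_{i'})=\mathbf 1_{i=i'}$. Call the radii that it provides \emph{good}. If $R$ is good and $\|U\|\le R$, the matrix $\ip{v_i}{h^L(U,x_{i'})}$ is within $1/2$ of the identity in operator norm. Hence $|r|/2\le\sqrt n\,CR^\kappa\,\|\sum_ir_ih^L(U,x_i)\|$. So there is a constant $A$, independent of $R$, such that
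\begin{equation}\label{eq:PL}
\dot\Lc_t\le-\Lc_t/\tau\quad\text{whenever }\|U(t)\|\le R,\qquad \tau=AR^{2\kappa}.
\end{equation}
Together with \eqref{eq:confine}, this gives $\Lc_\infty\le e^{-M/A}\Lc_0$ for every $M$. Thus $\Lc_\infty=0$.

Choose $s$ with $A^{1-\gamma}\Lc_s/(1-\gamma)\le1/81$, and then a good $R\ge\max\{1,3\|U(s)\|\}$. Cut the time after $s$ into intervals of length $\tau$. By \eqref{eq:energy} and \eqref{eq:PL}, the length of the path of $U$ from time $s$ until its first exit from the ball of radius $R$ is at most
\[
\sum_{m\ge0}\Big(\frac{\tau^{1-\gamma}}{1-\gamma}\,e^{-m}\Lc_s\Big)^{1/2}\le\frac R9\sum_{m\ge0}e^{-m/2}<\frac R3 .
\]
So there is no exit, and $\Lc_t\le e^{-(t-s)/\tau}\Lc_s$ for all $t\ge s$. The same summation shows that the path of $a$ has finite length. Hence $\theta(t)$ converges. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

By \eqref{eq:energy}, up to time $t$ we have $\|U\|\le R:=\max\{1,\sqrt{t\Rc(0)}\}$, and this radius is deterministic. Apply Theorem~\ref{thm:readout} with $\eps=0$ and $Q=R\,t^{(1-\kappa)/(1+2\kappa)}$. By \eqref{eq:selfbound} and \eqref{eq:regret},
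\[
\E\Lc_t\le\big(\sqrt{\Rc(g)}+CR/Q\big)^2+CQ^{2\kappa}/t .
\]
Both $R/Q$ and $Q^{2\kappa}/t$ are $O(t^{-(1-\kappa)/(1+2\kappa)})$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Write $\theta_i=(U_i,a_i)$ for the iterates, and fix $g\in C(X)$ and $\eps>0$. For $i\le n$ we have $\|U_i\|\le R:=\max\{1,S_n\}$. Take $Q$ to be a large constant multiple of $R$ in Theorem~\ref{thm:readout}. This gives $v$ with $\E\|v\|^2\le CR^{2\kappa}$, whose uniform error has $L^2$ norm at most $2\eps$.

Let $\varphi_i(a)=\varphi(\ip a{h^L(U_i,x_i)},y_i)$. By convexity, \eqref{eq:selfbound} and $\|h^L\|\le B$,
\[
\|a_{i+1}-v\|^2\le\|a_i-v\|^2-2\eta_i\big(\varphi_i(a_i)-\varphi_i(v)\big)+2\eta_i^2B^2\varphi_i(a_i).
\]
The sample $(x_i,y_i)$ is independent of $(W,\theta_i)$, so $\E\varphi_i(a_i)=\E\Lc(\theta_i)$. Also $\E\varphi_i(v)\le(\sqrt{\Rc(g)}+2\eps)^2$ by \eqref{eq:selfbound}. Summing over $i$,
\[
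\sum_{i<n}\eta_i(1-\eta_iB^2)\,\E\Lc(\theta_i)\le CR^{2\kappa}+S_n\big(\sqrt{\Rc(g)}+2\eps\big)^2 .
\]
In particular each $\E\Lc(\theta_i)$ is finite. Divide by $S_n$ and let $n\to\infty$, using $2\kappa<1$ and $\eta_i\to0$. Then let $\eps\to0$ and take the infimum over $g$. \qed

\subsection{Proof of Proposition~\ref{prop:features}}

(a) The flow is $\dot\theta=(y-f_\theta(x))\nabla_\theta f_\theta(x)$. It follows the curve defined by $\Theta'(s)=\nabla_\theta f_{\Theta(s)}(x)$ and $\Theta(0)=0$. Along this curve $f$ starts at zero and has derivative at least $\|h^L\|^2\ge1$. So for small $y\ne0$ the flow converges to $\Theta(s_y)$, where $0<|s_y|\le|y|$.

Let $F(U)=\|h^L(U,x)\|^2$. Along the curve, $a(s)=s\,h^L(0,x)+O(s^2)$ and $U(s)=\frac{s^2}4\nabla F(0)+O(s^3)$. Therefore
\[
K_{\Theta(s)}(x,x)\ge F(U(s))=K_{\Theta(0)}(x,x)+\tfrac{s^2}4\|\nabla F(0)\|^2+O(s^3).
\]
The derivative of $F$ in the bias $U^L_{j0}$ is $2\lambda_j^2(\sigma\sigma')(z^L_j)$. At $U=0$, conditionally on the earlier layers, the $z^L_j$ are independent copies of a nondegenerate Gaussian variable. Since $\sigma\sigma'\ne0$ on some interval, $\nabla F(0)\ne0$ almost surely.

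(b) At $\eps=0$ the network is the given MLP, and all its other parameters have zero gradient. The claim follows from the continuity statement of Theorem~\ref{thm:smooth}. Its proof is uniform over bounded sets of starting points, so it applies to this random starting point. \qed

\section{Proof of Theorem~\ref{thm:freq}}\label{app:freq}

Constants here depend only on $d,L,\alpha,\Lambda$. Let $1\le R\le Q$. We repeat Appendix~\ref{app:readout} with $\beta=1/2$, on each of the sets $D=\{\|U\|\le R\}\times\{x_{i'}\}$. Only the first layer needs new estimates. Since $e_k<1$, all blocks satisfy $2J_k\le CQ^4\le N$, so they are present in the network.

Compare $h^1(U,x_{i'})$ with $h^1(0,x_{i'})$, and use Cauchy--Schwarz and $\|h^0\|\le\sqrt2$. This gives
\[
w(H_1)\le\|h^1(0,x_{i'})\|+\sqrt2\,R\Big(\sum_j\lambda_j^2\Big)^{1/2}\le CR .
\]
So \eqref{eq:Mk} remains valid.

Let $\chi$ be the density of the uniform law on $[0,2\pi]$ with respect to $\mathcal N(0,1)$. It is bounded. For each $i$, start the construction \eqref{eq:v} from $\xi^{1,i}_j=2\chi(W^1_{j0})\sin\zeta_j(x_i)$. Averaging first over the bias gives
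\[
\E\big[\xi^{1,i}_j\sin\zeta_j(x_{i'})\big]=\E\cos\big(\zeta_j(x_i)-\zeta_j(x_{i'})\big)=e^{-j^2|x_i-x_{i'}|^2/2}.
\]
This equals $1$ if $i=i'$. Otherwise it is at most $1/(j\Delta)\le1/Q$, because $j>J_1\ge Q^2$. At $U=0$, the average $Y_1$ of $J_1$ independent bounded terms has standard deviation at most $CJ_1^{-1/2}$. By Cauchy--Schwarz, moving $U$ within the ball changes it by at most $CRJ_1^{-1/2}$. Hence
\[
Y_1=\mathbf 1_{i=i'}+E_1,\qquad \Big[\sup_D|E_1|\Big]_2\le CR/Q .
\]
The later layers are unchanged. So \eqref{eq:vnorm}, \eqref{eq:err} and \eqref{eq:product} provide vectors $v_1,\dots,v_n$ with $[v_i]_2\le CQ^\kappa$ and
\[
\ip{v_i}{h^L(U,x_{i'})}=\mathbf 1_{i=i'}\,\pi_{i'}(U)+E_{ii'}(U),\qquad
\pi_{i'}\ge2^{1-L},\qquad \Big[\sup_{\|U\|\le R}|E_{ii'}|\Big]_2\le C\frac RQ .
\]

Choose $R=c\sqrt\delta\,Q/n$ with a small constant $c$. We have $R\ge1$ if the constant in the definition of $Q$ is large. By Markov's inequality, with probability at least $1-\delta$,
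\[
\sum_{i,i'}\sup_{\|U\|\le R}|E_{ii'}|^2\le4^{-L},\qquad \sum_i\|v_i\|^2\le CnQ^{2\kappa}/\delta .
\]
This event does not depend on the labels. On it, the matrix $\ip{v_i}{h^L(U,x_{i'})}$ has smallest singular value at least $2^{-L}$ whenever $\|U\|\le R$. As in the proof of \eqref{eq:PL}, for such $U$,
\[
\|\nabla\Lc\|^2\ge\Lc/\tau,\qquad \tau=C'n^2Q^{2\kappa}/\delta .
\]
While $\|U\|\le R$, it follows that
\[
-\frac d{dt}\sqrt{\Lc_t}=\frac{\|\nabla\Lc\|\,\|\dot\theta\|}{2\sqrt{\Lc_t}}\ge\frac{\|\dot\theta\|}{2\sqrt\tau}
\]
as long as $\Lc_t>0$. If the loss vanishes, the flow is stationary. Since $\Lc_0\le1/2$, the path has length at most $\sqrt{2\tau}$ before its first exit from the ball. This is less than $R$ once $Q^{1-\kappa}\ge Cn^2/\delta$ with $C$ large. So there is no exit, and $\Lc_t\le e^{-t/\tau}$ for all $t\ge0$. \qed

\end{document}
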